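\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate,1]{label={$(\roman*)$}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Sharp Approximation Exponents for Shallow Neural Networks in Muckenhoupt-Weighted Sobolev Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Muckenhoupt weight does not change the rate at which finite elements approximate Sobolev functions. In this work, we ask whether the same is true for shallow ReLU$^k$ networks, and we show that it is not. Let $2\le p<\infty$, let the error be measured in $W^{\ell,p}$ with a weight of class $A_q$, $1\le q\le p$, and let the target have $s$ further derivatives in the same weighted space. Below the saturation order, $N$ neurons achieve the rate $N^{-s/D_q}$ with
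\[
D_q=d+\frac{d-1}{k+1-\ell}\Big(\frac qp-\frac12\Big)_+ ,
\]
and this exponent is optimal for every $q$. Hence the finite element rate, which holds on all of $A_p$, holds for shallow networks on $A_q$ exactly when $q\le p/2$. We also determine the exponent for the fundamental solution of the Laplacian in the weighted energy norms used for point sources. For $d\ge4$, shallow ReLU networks converge more slowly in each of these norms than linear elements on a uniform mesh. The lower bounds require no restriction on the parameters of the network.
\end{abstract}

\section{Introduction}

Elliptic problems with a source concentrated on a point or a curve have solutions of infinite energy. A standard remedy is to work in a Sobolev space $W^{\ell,p}(\omega;\U)$ whose weight $\omega$ vanishes at the source like a power of the distance \citep{DAngelo,AGM}. The power is chosen such that $\omega^p$ belongs to the Muckenhoupt class $A_p$. For finite elements, such a weight costs nothing. The interpolation theory of \citet{NOS} shows that piecewise polynomials $f_N$ of degree $k$ on a quasi-uniform mesh with $N$ elements achieve
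\begin{equation}\label{eq:fem}
\|f-f_N\|_{W^{\ell,p}(\omega;\U)}\lesssim N^{-s/d}\|f\|_{W^{\ell+s,p}(\omega;\R^d)},\qquad 1\le s\le k+1-\ell,
\end{equation}
whenever $\omega^p\in A_p$ (the derivatives of $f_N$ are taken elementwise).

With these applications in view, \citet{AD} brought Muckenhoupt weights into the approximation theory of shallow networks. For a family of radial weights, they bound the weighted error by a multiple of $N^{-1/2}\|\omega\|_{L^p(\U)}$ times a spectral Barron norm of the target. The Barron norm does not let the target grow where the weight is small, which is the purpose of the weight in problems with singular sources. This leads to the question of the present work: \emph{for which Muckenhoupt classes do shallow networks satisfy \eqref{eq:fem}, and what is the rate for the others?}

Without a weight, shallow networks with activation $\varrho_k(t)=t_+^k$ are at least as good as \eqref{eq:fem}. The rate $N^{-s/d}$ in $L^p$ is due to \citet{Petrushev} for $p=2$ and to \citet{MSX} for $2\le p\le\infty$, in both cases for $s\le k+(d+1)/2$. It is optimal up to a logarithm, by estimates for the VC-dimension (see \citealp{MSX}). More recently, \citet{LLS} gave upper bounds for unweighted Sobolev targets with integrability below $2$. \citet{Wang} found the sharp exponents on critical Besov classes under a fixed $\ell^1$ bound on the coefficients, and these exceed the finite element exponent.

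On the other hand, it is classical that shallow networks cannot be localized in space \citep{CLM,WangQu}, whereas deep networks resolve point and edge singularities at an exponential rate \citep{MOPS}. We show that a degenerate weight turns the lack of localization into a loss in the exponent, and we compute this loss. To the best of our knowledge, no rates for shallow ReLU$^k$ networks were previously known on Muckenhoupt-weighted Sobolev classes.

\subsection{Contributions and Discussion}

Let $d\ge2$ and $0\le\ell\le k$ be integers, put $m:=k+1-\ell$, and let $\U\subset\R^d$ be nonempty, open and bounded. We consider the networks
\[
\Sigma_N^k:=\Big\{Q+\sum_{i=1}^N a_i\varrho_k(\langle w_i,\cdot\rangle+b_i)\ \Big|\ a_i,b_i\in\R,\ w_i\in\R^d\setminus\{0\},\ \deg Q\le k\Big\},
\]
where $\varrho_0=\one_{(0,\infty)}$. The polynomial $Q$ is only a convenience, as it can be written with a bounded number of neurons. The worst-case error is
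\[
\E_N(\omega):=\sup_{\|f\|_{W^{\ell+s,p}(\omega;\R^d)}\le1}\ \inf_{g\in\Sigma_N^k}\|f-g\|_{W^{\ell,p}(\omega;\U)} .
\]
Our first result summarizes Theorems~\ref{thm:upper} and~\ref{thm:lower}.

\begin{theorem}[Approximation with Muckenhoupt Weights]\label{thm:main}
Let $2\le p<\infty$, $1\le q\le p$,
\[
D_q:=d+\frac{d-1}{m}\Big(\frac qp-\frac12\Big)_+,
\]
and let $s$ be an integer with $1\le s<mD_q$.
\begin{enumerate}
\item If $\omega^p\in A_q$, then $\E_N(\omega)\lesssim N^{-s/D_q}$.
\item For every $\varepsilon>0$ there is a weight with $\omega^p\in A_q$ such that $\E_N(\omega)\gtrsim N^{-s/D_q-\varepsilon}$ for all $N$.
\end{enumerate}
\end{theorem}

The range of $s$ contains the range in \eqref{eq:fem}. Shallow networks therefore satisfy \eqref{eq:fem} for all weights of class $A_q$ if and only if $q\le p/2$. For example, ReLU networks in an $A_2$-weighted $H^1$ norm behave in the worst case as if the dimension were $(3d-1)/2$. The class $A_{p/2}$ is familiar from the square function inequality of \citet{RdF}, although we do not use that inequality.

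The extremal weights are powers of the distance to a line segment. For $d=3$ and $p=2$ they are $\omega=\dist(\cdot,E)^\alpha$ with $0<\alpha<1$, which are the weights used for line sources by \citet{DAngelo}. Each of them replaces the dimension $3$ by $3+\alpha/m$.

Our second result concerns a single target, the fundamental solution $\Gamma$ of $-\Delta$. It belongs to $H^1(|\cdot|^\alpha;\U)$ if $\alpha>d/2-1$, and $|\cdot|^{2\alpha}\in A_2$ if $|\alpha|<d/2$. These two conditions give the range of weights for point sources, cf.\ \citet{AGM}.

\begin{theorem}[Approximation of a Point Source]\label{thm:point}
Let $0\in\U$, $k\ge1$, $d/2-1<\alpha<d/2$, and $\sigma:=\alpha+1-d/2$. Then, as $N\to\infty$,
\[
\inf_{g\in\Sigma_N^k}\|\Gamma-g\|_{H^1(|\cdot|^\alpha;\U)}=N^{-\frac{\sigma}{d-1+\alpha/k}+o(1)} .
\]
\end{theorem}

Linear elements on a quasi-uniform mesh achieve $N^{-\sigma/d}$ (Remark~\ref{rem:mesh}). The best network is thus slower than this non-adaptive method as soon as $\alpha>k$. For ReLU networks this covers $1<\alpha<3/2$ when $d=3$, and every admissible $\alpha$ when $d\ge4$.

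The mechanism behind both theorems is that the neurons which resolve the target near the zeros of $\omega$ carry their kinks into the region where $\omega$ is of order one. Kinks in different directions cannot cancel there, so each direction needs additional knots. Proposition~\ref{prop:leak} makes this quantitative. Our lower bounds identify the exponents, and leave factors $N^{o(1)}$ undetermined.

Several ingredients come from earlier work. The upper bounds follow the scheme of \citet{Petrushev}, in which a frequency band is split into ridge functions whose profiles are approximated by splines. We combine it with stratified sampling and local polynomial reproduction as in \citet{Makovoz} and \citet{SiegelXu}. The test operators in the lower bounds are related to the ridgelets of \citet{Candes}, and counting neurons by direction and bias also appears in \citet{Wang}. To dispense with a bound on the coefficients, we use an argument of \citet{BE} on shift-invariant spaces.

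\section{Preliminaries}

We put $n:=d-1$ and write $x=(t,z)\in\R\times\R^n$, with dual variable $\zeta=(\xi,\eta)$. The Fourier transform is $\hat f(\zeta)=\int f(x)e^{-\ii\langle x,\zeta\rangle}\dd x$, and $\tilde f(\xi,z)$ is the transform in $t$ alone. We let $B_R$ be the open ball of radius $R$ about $0$ in $\R^d$, and $\langle x\rangle:=1+|x|$. The letter $J$ denotes an arbitrarily large exponent, on which implied constants may depend. These constants never depend on $N$, on the network, or on the scales $\lambda,h,\rho,\delta$. In the proofs we allow complex targets and complex outer coefficients. Passing to real and imaginary parts changes widths and errors by a factor of at most two.

\subsection{Weights and Activation Functions}

As in \citet{AD}, the weight multiplies the function:
\[
\|f\|_{W^{\ell,p}(\omega;\U)}^p:=\sum_{|\gamma|\le\ell}\|\omega\,\partial^\gamma f\|_{L^p(\U)}^p,\qquad H^1:=W^{1,2}.
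\]
A locally integrable, almost everywhere positive function $\upsilon$ belongs to $A_q$, $1<q<\infty$, if
\[
\sup_{B}\Big(\frac1{|B|}\int_B\upsilon\Big)\Big(\frac1{|B|}\int_B\upsilon^{-1/(q-1)}\Big)^{q-1}<\infty ,
\]
where $B$ ranges over all balls. For $q=1$ the second factor is $\|1/\upsilon\|_{L^\infty(B)}$. The classes increase with $q$ and consist of doubling weights. If $\upsilon\in A_p$ with $p>1$, the Hardy--Littlewood maximal operator is bounded on $L^p(\upsilon\dd x)$ \citep[Chapter 7]{Grafakos}. For $\omega^p\in A_q$ with $q\le p$, H\"older's inequality gives the embedding
\begin{equation}\label{eq:embedding}
\|F\|_{L^{p/q}(B_1)}\lesssim\|\omega F\|_{L^p(B_1)} .
\end{equation}

\begin{lemma}[Distance to a Segment]\label{lem:segment}
Let $E:=[-3,3]\times\{0\}\subset\R\times\R^n$, $\alpha>0$, and $\omega_\alpha:=\dist(\cdot,E)^\alpha$. Then $\omega_\alpha^p\in A_q$ for every $q>1+\alpha p/n$.
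\end{lemma}

\begin{proof}
On a ball of radius $r$ at distance at least $r$ from $E$, the weight is comparable to a constant. On any other ball of radius $r$ we have $|z|\le\dist(x,E)\le3r$. The mean of $|z|^{-a}$ over such a ball is $O(r^{-a})$ for $a=\alpha p/(q-1)<n$.
\end{proof}

\begin{remark}[Relation to the Barron Setting]
\citet{AD} require a decaying activation. The cardinal B-spline of degree $k$ is such an activation. It is a combination of $k+2$ translates of $\varrho_k$ and equals $\varrho_k/k!$ on $(-\infty,1)$. On bounded sets it therefore generates the same networks as $\varrho_k$, up to a constant factor in the width, and our theorems hold for it as well.

For the weights in their approximation theorem on bounded domains, $\omega^p$ is a radially non-increasing $A_p$ weight. Such a weight lies in $A_1$: by doubling, its mean over a ball $B$ is comparable to its mean over $B$ shifted outwards by one diameter, and the latter is at most its essential infimum on $B$. For these weights, Theorem~\ref{thm:main} gives the full rate $N^{-s/d}$.
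\end{remark}

\subsection{Dyadic Decomposition}

Fix $\beta\in C_c^\infty(B_2)$ with $\beta=1$ on $B_1$. By a partition of unity, write $\beta(\zeta)-\beta(2\zeta)=\sum_{i=1}^d\psi_i(\zeta)$ with $\psi_i\in C_c^\infty(B_2)$ and $\zeta_i\neq0$ on the support of $\psi_i$. For dyadic $\lambda\ge1$, let $f_{\le\lambda}$ and $f_{i,\lambda}$ have the Fourier transforms $\beta(\cdot/\lambda)\hat f$ and $\psi_i(\cdot/\lambda)\hat f$. For $f\in L^1$ and dyadic $\lambda_0\ge1$ we then have
\begin{equation}\label{eq:dyadic}
f=f_{\le\lambda_0}+\sum_{\lambda>\lambda_0}\sum_{i=1}^d f_{i,\lambda}.
\end{equation}

\subsection{Stratified Sampling}

We need a version of Maurey's sampling argument that is unbiased and has the full order of spline approximation.

\begin{lemma}[Random Splines]\label{lem:spline}
Let $I$ be a compact interval, $u\in L^1(I)$, $M\in\mathbb N$, and $G(t)=\frac1{k!}\int_I\varrho_k(t-b)u(b)\dd b$. There is a random linear combination $S$ of at most $2(k+2)M$ translates of $\varrho_k$ such that $S=G$ outside $I$ and, for all $t$ and $0\le i\le k$,
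\[
\mathbb E\,S^{(i)}(t)=G^{(i)}(t),\qquad |S^{(i)}(t)-G^{(i)}(t)|\lesssim(|I|/M)^{k-i}M^{-1}\|u\|_{L^1(I)} .
\]
\end{lemma}

\begin{proof}
Split $I$ into at most $2M$ intervals $I'$ with $|I'|\le|I|/M$ and $a:=\int_{I'}|u|\le\|u\|_{L^1}/M$. Discard those with $a=0$. For each of the others, put $\mu=u\one_{I'}\dd b$, draw a point $b'$ from $|\mu|/a$, and let $X=a\operatorname{sgn}(u(b'))\delta_{b'}$. Then $\mathbb EX=\mu$. Let $\mathcal L_0,\dots,\mathcal L_k$ be the Lagrange polynomials for equispaced nodes $c_0,\dots,c_k$ of $I'$, and set
\[
\mu'=X+\sum_{j=0}^k\Big(\int\mathcal L_j\dd(\mu-X)\Big)\delta_{c_j}.
\]
The measure $\mu'-\mu$ has expectation zero and total variation $O(a)$, and it annihilates polynomials of degree at most $k$. Hence $\varrho_{k-i}*(\mu'-\mu)$ vanishes outside $I'$ and is $O(|I'|^{k-i}a)$. We let $S$ be the sum of the functions $\varrho_k*\mu'/k!$.
\end{proof}

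By Taylor's formula, every smooth $F$ agrees on $I$ with a polynomial of degree at most $k$ plus such a function $G$, with $u=F^{(k+1)}$.

\section{Localization Results for Shallow Networks}

This section contains the estimates that do not involve a weight. Section~\ref{sec:ridge} prepares the upper bounds, and Sections~\ref{sec:ext} and~\ref{sec:leak} prepare the lower bounds.

\subsection{Decomposition into Ridge Functions}\label{sec:ridge}

\begin{lemma}[Low Frequencies]\label{lem:low}
Let $f\in L^1$ be supported in $B_1$, and let $\lambda_0^d\le N$. There is a network $g$ of width $O(N)$ with
\[
\|f_{\le\lambda_0}-g\|_{W^{\ell,\infty}(B_1)}\lesssim\big(\lambda_0^{-J}+\lambda_0^{d+k+1+dm}N^{-m}\big)\|f\|_{L^1}.
\]
\end{lemma}

\begin{proof}
Let $\|f\|_{L^1}=1$. Since $\hat\beta$ decays rapidly, the $2\pi$-periodization of $f_{\le\lambda_0}$ differs from $f_{\le\lambda_0}$ by $O(\lambda_0^{-J})$ in $C^\ell(B_1)$. By Poisson summation, it is a sum of $O(\lambda_0^d)$ plane waves with bounded coefficients and frequencies at most $2\lambda_0$. Apply Lemma~\ref{lem:spline} to each profile with $M=\lceil N\lambda_0^{-d}\rceil$.
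\end{proof}

\begin{lemma}[One Frequency Band]\label{lem:ridge}
Let $f\in L^1$ be supported in $B_1$. For each $i$ and $\lambda$ there are $O(\lambda^n)$ vectors $w_j$ with $1\le|w_j|\le C_*$, where $C_*$ is a fixed constant, and Schwartz functions $F_j$ on $\R$ with the following properties.
\begin{enumerate}
\item $\|f_{i,\lambda}-\sum_jF_j(\langle w_j,\cdot\rangle)\|_{C^k(B_1)}\lesssim\lambda^{-J}\|f\|_{L^1}$.
\item If $f\in W^{\ell+s,r}(\R^d)$ with $1\le r\le2$, then
\[
\Big(\sum_j\|F_j^{(k+1)}\|_{L^1(-C_*,C_*)}^2\Big)^{1/2}\lesssim\lambda^{m-s+n(1/r-1/2)}\|f\|_{W^{\ell+s,r}}.
\]
\item If $|\partial^\gamma\hat f(\zeta)|\le C_\gamma|\zeta|^{-2-|\gamma|}$ for $|\zeta|\ge1/2$ and all $\gamma$, then $|F_j^{(k+1)}(t)|\lesssim\lambda^k\langle\lambda t\rangle^{-J}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By symmetry, let $i=1$, and write $F=f_{1,\lambda}$. For $j\in\mathbb Z^n$ set
\[
w_j=(1,-j/\lambda),\qquad \hat F_j(\xi)=\Big(\frac{|\xi|}{2\pi\lambda}\Big)^n\hat F(\xi w_j).
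\]
On the support of $\hat F$ we have $\lambda\lesssim|\xi|\le2\lambda$ and $|\eta|\le2\lambda$. Hence $F_j=0$ unless $|j|\lesssim\lambda$.

$(i)$ By Poisson summation, the Fourier transform in $t$ of $\sum_jF_j(\langle w_j,x\rangle)$ is
\[
\sum_{j'\in\mathbb Z^n}\tilde F\big(\xi,z+2\pi\lambda j'/|\xi|\big).
\]
For $|z|\le1$ and $j'\neq0$, the second argument has distance at least $\pi|j'|-2\ge|j'|$ from the unit ball, which supports $\tilde f(\xi,\cdot)$. The corresponding term and its $z$-derivatives are therefore $O((\lambda|j'|)^{-J}\|f\|_{L^1})$ for every $J$. Summing over $j'\neq0$ and inverting the transform on $|\xi|\le2\lambda$ proves $(i)$.

$(ii)$ For $u$ supported in $B_1$, define $T_ju$ by
\[
\widehat{T_ju}(\xi)=\mu_j(\xi/\lambda)\,\hat u(\xi w_j),\qquad\mu_j(\tau)=(\ii\tau)^{m-s}\Big(\frac{|\tau|}{2\pi}\Big)^n\psi_1(\tau w_j).
\]
Then $F_j^{(k+1)}=\lambda^{m-s}T_j(\partial_t^{\ell+s}f)$. The $\mu_j$ form a bounded subset of $C_c^\infty(\R\setminus\{0\})$, and $\hat u(\xi w_j)$ is the transform of $t\mapsto\int u(t+\langle j,z\rangle/\lambda,z)\dd z$. Thus $\|T_ju\|_{L^1}\lesssim\|u\|_{L^1}$. Parseval's identity on a cube of side $2\pi\lambda/|\xi|\ge\pi$ gives
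\[
\sum_j|\hat u(\xi w_j)|^2=(2\pi\lambda/|\xi|)^n\|\tilde u(\xi,\cdot)\|_{L^2}^2 ,
\]
and so $\sum_j\|T_ju\|_{L^2}^2\lesssim\|u\|_{L^2}^2$. Now let $\|u\|_{L^r}=1$ and $H=\lambda^{n/r}$. We apply the $L^1$ bound to $u\one_{\{|u|>H\}}$ and the $L^2$ bound to $u\one_{\{|u|\le H\}}$, which yields
\[
\Big(\sum_j\|T_ju\|_{L^1(-C_*,C_*)}^2\Big)^{1/2}\lesssim\lambda^{n/2}H^{1-r}+H^{1-r/2}=2\lambda^{n(1/r-1/2)} .
\]

$(iii)$ The functions $\tau\mapsto\lambda^2\hat F_j(\lambda\tau)$ form a bounded subset of $C_c^\infty(\R)$. The claim follows by Fourier inversion.
\end{proof}

\subsection{Extension with Polynomial Growth}\label{sec:ext}

A network may be small on $\U$ and arbitrarily large outside. We show that it grows only polynomially once its redundant neurons are removed. Throughout this subsection the degree is an integer $\kappa\ge0$.

\begin{lemma}[Shift-Invariant Spaces, cf.\ \citealp{BE}]\label{lem:shift}
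Let $\mathcal P$ be a space of entire functions of dimension at most $M$ that is invariant under real translations. For $P\in\mathcal P$ and $K>0$,
\[
\int_{|\xi|\le K}|P|^2\le\int_{K<|\xi|\le5MK}|P|^2 .
\]
\end{lemma}

\begin{proof}
Let $T=2MK$, and let $(P_j)$ be an orthonormal basis of $\mathcal P$ in $L^2(-T,T)$. At some $\xi_0\in[-T,T]$ we have $\sum_j|P_j(\xi_0)|^2\le M/(2T)$. By the Cauchy--Schwarz inequality and translation invariance, $|P(\xi)|^2\le\frac M{2T}\int_{\xi-2T}^{\xi+2T}|P|^2$ for every $\xi$. Integration gives $\int_{|\xi|\le K}|P|^2\le\frac12\int_{|\xi|\le5MK}|P|^2$.
\end{proof}

\begin{lemma}[From Thin to Wide Cylinders]\label{lem:tube}
Let $c_i(z)=b_i+\langle y_i,z\rangle$ and
\[
G(t,z)=\sum_{i=1}^Na_i(t-c_i(z))^\kappa\big(\one_{\{t>c_i(z)\}}-\one_{\{t>0\}}\big).
\]
Then $\|G\|_{L^2(|z|<R)}\lesssim(NR/r)^{\kappa+1+n/2}\|G\|_{L^2(|z|<r)}$ for all $0<r\le R$.
\end{lemma}

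\begin{proof}
Each $G(\cdot,z)$ is bounded and compactly supported. Differentiating it $\kappa+1$ times shows that $(\ii\xi)^{\kappa+1}\tilde G(\xi,z)=P(\xi,\xi z)$, where
\[
P(\xi,\eta)=\kappa!\sum_ia_i\,\Theta(b_i\xi+\langle y_i,\eta\rangle),\qquad\Theta(\tau)=e^{-\ii\tau}-\sum_{j=0}^\kappa\frac{(-\ii\tau)^j}{j!}.
\]
With $a=2\kappa+2+n$, Plancherel's theorem and the substitution $\eta=\xi z$ give
\[
2\pi\|G\|_{L^2(|z|<R)}^2=\int_{\R^n}\int_{|\xi|>|\eta|/R}|P(\xi,\eta)|^2|\xi|^{-a}\dd\xi\dd\eta .
\]
For fixed $\eta\ne0$, the function $P(\cdot,\eta)$ lies in the span of the $e^{-\ii b_i\xi}$ and $1,\xi,\dots,\xi^\kappa$. Lemma~\ref{lem:shift} with $M=N+\kappa+1$ and $K=|\eta|/r$ yields
\[
\int_{|\eta|/R<|\xi|\le K}|P|^2|\xi|^{-a}\dd\xi\le\Big(\frac{5MR}r\Big)^a\int_{|\xi|>K}|P|^2|\xi|^{-a}\dd\xi .
\]
It remains to integrate over $\eta$.
\end{proof}

\begin{proposition}[Extension of Networks]\label{prop:ext}
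Let $\A:=B_{7d}\setminus B_4$. There is $C_0=C_0(d,\kappa)>d$ such that every $g\in\Sigma_N^\kappa$ agrees almost everywhere on $B_4$ with some $g^*\in\Sigma_N^\kappa$ satisfying
\[
\|g^*\|_*:=\int_{\R^d}\langle x\rangle^{-C_0}|g^*(x)|\dd x\lesssim N^{C_0}\|g\|_{L^2(\A)} .
\]
\end{proposition}

\begin{proof}
Take a regular simplex centered at $0$ with inradius $6$, and hence circumradius $6d$. If $r=c/N$ with $c=c(d)\le1$ small, the $r$-neighborhoods of the $N$ hyperplanes of $g$ do not cover any unit ball. We can therefore move the vertices by less than $1$ to points $p_0,\dots,p_d$ such that no hyperplane meets any of the balls $p_j+B_r$. The new simplex contains $B_5$. Since $d\ge2$, its edges lie in its boundary. Thus the tubes $\mathcal T_j:=[p_0,p_j]+B_r$, $1\le j\le d$, lie in $\A$.

Using $\varrho_\kappa(t)+(-1)^\kappa\varrho_\kappa(-t)=t^\kappa$ for $t\neq0$, we orient all neurons so that they are inactive at $p_0$. Let $Q$ be the resulting polynomial term. Let $g_j$ be the sum of the terms that are active at $p_j$ but at none of $p_1,\dots,p_{j-1}$. The remaining neurons are inactive at all vertices and vanish on the simplex. Hence $g^*:=Q+g_1+\dots+g_d$ equals $g$ on $B_4$.

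Call $G$ \emph{controlled} if $\|G\|_{L^2(B_R)}\le C(NR)^C\|g\|_{L^2(\A)}$ for all $R\ge1$, with $C=C(d,\kappa)$. It suffices to show that $g^*$ is controlled. By equivalence of norms and scaling, a polynomial of degree at most $\kappa$ is controlled if it agrees with $g$ minus a controlled function on one of the balls $p_j+B_r$. In particular, $Q$ is controlled, since $Q=g$ on $p_0+B_r$.

Suppose that $g_1,\dots,g_{j-1}$ are controlled. A neuron that is inactive at $p_j$ vanishes on $\mathcal T_j$, so
\begin{equation}\label{eq:peel}
g_j=g-Q-g_1-\dots-g_{j-1}\quad\text{on }\mathcal T_j .
\end{equation}
Choose orthonormal coordinates in which $p_j=0$ and $p_0=(t_0,0)$ with $t_0<0$. Then $g_j=\sum_ia_i\varrho_\kappa(t-c_i(z))$, where the $c_i$ are affine and $t_0<c_i(z)<0$ for $|z|<r$. The polynomial $Q_j=\sum_ia_i(t-c_i(z))^\kappa$ equals $g_j$ on $p_j+B_r$, so it is controlled by \eqref{eq:peel}. The function $g_j-Q_j\one_{\{t>0\}}$ has the form required in Lemma~\ref{lem:tube}, and on $\{|z|<r\}$ it equals $g_j\one_{\{t_0<t<0\}}$. By that lemma and \eqref{eq:peel}, it is controlled. Hence so is $g_j$, which completes the induction.
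\end{proof}

\subsection{The Cost of Localization}\label{sec:leak}

We now take $\kappa=m-1$ and fix an integer $L\ge\max\{C_0,m\}$, on which implied constants may depend. We consider scales
\[
0<\delta\le h\le\rho\le\frac1{8(L+m)},\qquad\theta:=h/\rho ,
\]
and the sets
\[
Z_r:=(-2,2)\times\{|z|<r\},\qquad\Omega:=(-1,1)\times\{2\rho<|z|<3\rho\},\qquad V:=\{v\in\R^n:|v|\le1\}.
\]
Fix an even, nonnegative $\varphi\in C_c^\infty(\R^n)$ with integral $1$ and support in $\{|y|\le1/10\}$. For $v\in V$, let $S_v$ be the Fourier multiplier with the continuous symbol
\begin{equation}\label{eq:symbol}
\varphi\Big(\frac{-\eta/\xi-v}{\theta}\Big)(e^{\ii h\xi}-1)^L(e^{\ii\delta\xi}-1)^m ,
\end{equation}
which is set to zero for $\xi=0$. The first factor selects a narrow range of directions, the second makes the kernel decay, and the third removes the polynomial pieces of a neuron.

\begin{lemma}[Action on Neurons]\label{lem:operator}
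The kernel $K_v$ of $S_v$ satisfies
\begin{equation}\label{eq:kernel}
|K_v(x)|\lesssim\rho^Lh^{-d}|x|^{-L-d}\qquad\text{for }|x|\ge1/2 .
\end{equation}
Consequently, $S_v$ maps $L^1(\langle x\rangle^{-L-d}\dd x)$ continuously into the distributions. For $g\in\Sigma_N^{m-1}$,
\begin{equation}\label{eq:bad}
\big|\{(v,x)\in V\times\Omega:S_vg(x)\neq0\}\big|\lesssim N\delta h^n .
\end{equation}
\end{lemma}

\begin{proof}
The function $(\ii\xi)^L\varphi((-\eta/\xi-v)/\theta)$ is homogeneous of degree $L$ and smooth away from $0$. Its derivatives of order $j$ are $O(\theta^{-j})$ on the unit sphere. A dyadic decomposition and integration by parts bound its inverse Fourier transform at $x\ne0$ by a multiple of
\[
\sum_{j\in\mathbb Z}2^{j(L+d)}\min\{1,(2^j\theta|x|)^{-L-d-1}\}\lesssim(\theta|x|)^{-L-d}.
\]
The symbol \eqref{eq:symbol} is the product of this function and the Fourier transform of a measure of total variation at most $2^mh^L$, supported within distance $Lh+m\delta\le1/8$ of $0$. Since $h^L\theta^{-L-d}\le\rho^Lh^{-d}$, we obtain \eqref{eq:kernel}. The rest of $K_v$ is a compactly supported distribution, which gives the continuity.

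Write $\Delta_\tau F(t,z)=F(t+\tau,z)-F(t,z)$. Let $G(x)=G_0(\langle w,x\rangle)$ with $w=(w_0,w')$. We claim that $S_vG=0$ if $w_0=0$, and that otherwise
\[
S_vG=\varphi\Big(\frac{-w'/w_0-v}\theta\Big)\Delta_h^L\Delta_\delta^mG .
\]
For plane waves this is the definition. It follows for $G_0\in C_c^\infty$ by Fourier inversion. Since $L\ge m$, it extends by continuity to all $G_0$ with $|G_0|\lesssim\langle\cdot\rangle^{m-1}$. The polynomial term of $g$ is a sum of polynomial ridge functions of degree less than $m$, so it is annihilated. For a neuron $G$, the first factor vanishes outside a set of $v$ of measure $O(\theta^n)$. For each $z$, the function $\Delta_h^L\Delta_\delta^mG(\cdot,z)$ vanishes outside $L+1$ intervals of length $m\delta$. Each neuron thus contributes $O(\theta^n\delta\rho^n)=O(\delta h^n)$ to \eqref{eq:bad}.
\end{proof}

The next estimate is the core of the lower bounds. The error near the axis $\{z=0\}$ enters it with the small factor $(\delta/h)^m$, which will compensate for the small weight there.

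\begin{proposition}[Localization Estimate]\label{prop:leak}
There is $c_1>0$ with the following property. Let $\|F\|_*<\infty$, and suppose that $|S_vF(x)|\ge A$ on a measurable set $\G\subset V\times\Omega$. Let $g\in\Sigma_N^{m-1}$ with
\begin{equation}\label{eq:width}
N\le c_1|\G|\,\delta^{-1}h^{-n}.
\end{equation}
Write $(F-g)\one_{Z_\rho}=e_0+e_1+e_2$ with functions $e_j$ that vanish outside $Z_\rho$. Then
\begin{align*}
A|\G|^{1/2}\theta^{-n/2}\lesssim{}&(\delta/h)^m\Big(\|e_0\|_{L^2}+h^{-n/2}\|e_1\|_{L^1_zL^2_t}+h^{-d/2}\|e_2\|_{L^1}\Big)\\
&+\|F-g\|_{L^2(Z_1\setminus Z_\rho)}+\rho^Lh^{-2d}\big(\|F\|_*+N^{C_0}\|g\|_{L^2(\A)}\big).
\end{align*}
\end{proposition}

\begin{proof}
Take $g^*$ from Proposition~\ref{prop:ext} and put $e=F-g^*$. On $Z_1\subset B_4$ we have $e=F-g$. If $c_1$ is small, then by \eqref{eq:bad} the function $S_vg^*(x)$ vanishes on at least half of $\G$. Therefore
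\[
A|\G|^{1/2}\lesssim\|S_ve(x)\|_{L^2(V\times\Omega)} .
\]
We split $e$ according to the regions $\R^d\setminus Z_1$, $Z_1\setminus Z_\rho$ and $Z_\rho$.

The first region has distance at least $1/2$ from $\Omega$. By \eqref{eq:kernel}, its contribution is $O(\rho^Lh^{-d}\|e\|_*)$. Since $\theta^{-n/2}\le h^{-d}$, this gives the last term of the claim.

For the second region, the integral over $v$ of the squared modulus of \eqref{eq:symbol} is $O(\theta^n)$, uniformly in $(\xi,\eta)$. By Plancherel's theorem, the contribution is $O(\theta^{n/2}\|e\|_{L^2(Z_1\setminus Z_\rho)})$.

For the third region, we invert the Fourier transform in $\eta$ and obtain
\begin{equation}\label{eq:partial}
\widetilde{S_ve_j}(\xi,z)=e^{-\ii\xi\langle v,z\rangle}\int_{|z'|<\rho}k_\xi(z-z')\,\tilde e_j(\xi,z')\,e^{\ii\xi\langle v,z'\rangle}\dd z',
\end{equation}
where
\[
k_\xi(u)=(2\pi)^{-n}|\xi\theta|^n\hat\varphi(\xi\theta u)(e^{\ii h\xi}-1)^L(e^{\ii\delta\xi}-1)^m .
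\]
Fix $z$ with $|z|>2\rho$. Then $|\xi\theta(z-z')|\ge|h\xi|$, and the decay of $\hat\varphi$ gives
\[
|k_\xi(z-z')|\lesssim(\delta/h)^m\rho^{-n}H(h\xi),\qquad H(\tau):=|\tau|^n\langle\tau\rangle^{-n-1}.
\]
We estimate the norm of \eqref{eq:partial} in $L^2(V\times\R;\dd v\dd\xi)$, omitting the factor $(\delta/h)^m\rho^{-n}$.
\begin{itemize}
\item For $e_0$, Plancherel's theorem in $v$ gives $\sup_\xi\big(|\xi|^{-n/2}H(h\xi)\big)\|e_0\|_{L^2}\lesssim h^{n/2}\|e_0\|_{L^2}$.
\item For $e_1$, Minkowski's inequality and $H\le1$ give $\|e_1\|_{L^1_zL^2_t}$.
\item For $e_2$, the bound $\int|\tilde e_2(\xi,z')|\dd z'\le\|e_2\|_{L^1}$ and $H\in L^2$ give $h^{-1/2}\|e_2\|_{L^1}$.
\end{itemize}
Integration over $2\rho<|z|<3\rho$ adds a factor $\rho^{n/2}$. Since $\rho^{-n/2}h^{n/2}=\theta^{n/2}$, the claim follows.
\end{proof}

\section{Approximation of Weighted Sobolev Spaces}

We first prove the two parts of Theorem~\ref{thm:main} and then turn to the point source. Networks and Muckenhoupt classes are invariant under translations and dilations. A dilation multiplies $\Gamma$ by a constant, or adds a constant if $d=2$. We may therefore assume $\U\subset B_{1/2}$ in the upper bounds and $B_{7d}\subset\U$ in the lower bounds.

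\subsection{Upper Bound for General Weights}

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $2\le p<\infty$, $1\le q\le p$, $\omega^p\in A_q$, and $1\le s<mD_q$. Then $\E_N(\omega)\lesssim N^{-s/D_q}$.
\end{theorem}

\begin{proof}
Write $D=D_q$ and $r=\min\{2,p/q\}$, so that
\begin{equation}\label{eq:D}
m(D-n)=m+n(1/r-1/2).
\end{equation}
After multiplication by a cutoff, we may assume that $f$ is supported in $B_1$ and that $\|f\|_{W^{\ell+s,p}(\omega;\R^d)}\lesssim1$. By \eqref{eq:embedding}, also $\|f\|_{W^{\ell+s,r}}\lesssim1$. We choose dyadic numbers $\Lambda\asymp N^{1/D}$ and $\lambda_0\asymp N^\varepsilon$, with $\varepsilon>0$ small, and treat three ranges of frequencies in \eqref{eq:dyadic}. It suffices to construct a network of width $O(N)$.

\emph{High frequencies.} For $|\gamma|\le\ell$, the function $\lambda^s\partial^\gamma f_{i,\lambda}$ is the convolution of $\partial_i^s\partial^\gamma f$ with an $L^1$-normalized dilate of a fixed Schwartz function. It is thus dominated by the maximal function of $\partial_i^s\partial^\gamma f$. Since $\omega^p\in A_p$, omitting all terms with $\lambda>\Lambda$ causes an error $O(\Lambda^{-s})$.

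\emph{Low frequencies.} We have $s/D<m$ and $\omega\in L^p(B_1)$. For $\varepsilon$ small and $J$ large, Lemma~\ref{lem:low} approximates $f_{\le\lambda_0}$ with error $O(N^{-s/D})$.

\emph{Intermediate frequencies.} For $\lambda_0<\lambda\le\Lambda$, we replace $f_{i,\lambda}$ by the ridge sum of Lemma~\ref{lem:ridge}. The total error of this step is $O(\lambda_0^{-J})$. We then apply Lemma~\ref{lem:spline} independently to the profiles $F_j$, with $I=[-C_*,C_*]$ and
\[
M=M_\lambda:=\big\lceil N\lambda^{-n}(\lambda/\Lambda)^\varepsilon\big\rceil .
\]
The total width is $O(\sum_\lambda\lambda^nM_\lambda)=O(N+\Lambda^n)=O(N)$.

Let $R_{i,\lambda}$ be the random error in one band. For $x\in B_1$ and $|\gamma|\le\ell$, the value $\partial^\gamma R_{i,\lambda}(x)$ is a sum of independent centered variables, the $j$-th of which is bounded by a multiple of $M_\lambda^{-m}\|F_j^{(k+1)}\|_{L^1(I)}$. Hoeffding's inequality, Lemma~\ref{lem:ridge}$(ii)$ and \eqref{eq:D} give
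\[
\big(\mathbb E|\partial^\gamma R_{i,\lambda}(x)|^p\big)^{1/p}\lesssim\lambda^{-s}\big(\lambda^{D-n}/M_\lambda\big)^m\lesssim\lambda^{-s}(\lambda/\Lambda)^{m(D-\varepsilon)},
\]
uniformly in $x$. Integrating the $p$-th power against $\omega^p$, we find a realization whose $W^{\ell,p}(\omega;\U)$ norm obeys the same bound. For small $\varepsilon$ we have $m(D-\varepsilon)>s$, so the sum over $\lambda\le\Lambda$ is $O(\Lambda^{-s})=O(N^{-s/D})$.
\end{proof}

\subsection{Lower Bound for Weights Vanishing on a Segment}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $2\le p<\infty$, $s\ge1$, and $B_{7d}\subset\U$.
\begin{enumerate}
\item Let $n(1/2-1/p)<\alpha<n(1-1/p)$, and put $\nu:=\alpha-n(1/2-1/p)$ and $D:=d+\nu/m$. Then $\E_N(\omega_\alpha)\ge N^{-s/D-o(1)}$.
\item For the constant weight, $\E_N(1)\ge N^{-s/d-o(1)}$.
\end{enumerate}
\end{theorem}

For $\ell=0$, part $(ii)$ is known in a sharper form, see \citet{MSX}. We include a short proof to cover all $\ell$.

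\begin{proof}
Fix $0<\varepsilon<1$, let $h$ be small, and put $\rho=h^\varepsilon$. We use functions of the form
\[
F(t,z)=e^{\ii t/h}\int_{\R^n}a(y)e^{-\ii\langle y,z\rangle/h}\dd y,\qquad a\in L^1(\R^n).
\]
They are superpositions of plane waves, so $\|F\|_*\lesssim\|a\|_{L^1}$ and, by \eqref{eq:symbol},
\[
|S_vF(t,z)|\asymp\theta^n(\delta/h)^m\Big|\int\varphi(y)\,a(v+\theta y)\,e^{-\ii\langle y,z\rangle/\rho}\dd y\Big| .
\]
We take $a=(2\pi)^{-n}\hat\varphi$ in $(i)$ and $a(y)=e^{-(1+\ii/\theta)|y|^2}$ in $(ii)$. Let $(v,x)\in V\times\Omega$ and $|y|\le1/10$. In both cases $|a(v+\theta y)|\gtrsim1$, and the argument of $a(v+\theta y)/a(v)$ is at most $1/4$ in modulus. Also $|\langle y,z\rangle|/\rho\le3/10$. The last integral is thus bounded below in modulus. Hence Proposition~\ref{prop:leak} applies with $\G=V\times\Omega$, and
\begin{equation}\label{eq:lhs}
|\G|\asymp\rho^n,\qquad A|\G|^{1/2}\theta^{-n/2}\asymp(\delta/h)^mh^{n/2}.
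\end{equation}

$(i)$ Here $F=e^{\ii t/h}\varphi(z/h)$. Let $f=(h/\ii)^\ell\chi(t)F$, where $\chi\in C_c^\infty(-3,3)$ equals $1$ on $[-2,2]$. Then $\partial_t^\ell f=F$ on $Z_1$, and
\begin{equation}\label{eq:norm}
\|f\|_{W^{\ell+s,p}(\omega_\alpha;\R^d)}\lesssim h^{-s+\alpha+n/p}=h^{-s+\nu+n/2}.
\end{equation}
We choose $\delta=h\theta^{\nu/m}$. Condition \eqref{eq:width} then holds for
\[
N\le c\,h^{-1}\theta^{-(D-1)}=c\,h^{-D+\varepsilon(D-1)} .
\]
Given a large $N$, we define $h$ by equality.

Let $g\in\Sigma_N^k$ have error $\mathsf e:=\|f-g\|_{W^{\ell,p}(\omega_\alpha;\U)}$. We claim that $\mathsf e\gtrsim h^{\nu+n/2}$, and may assume $\mathsf e\le1$. We apply Proposition~\ref{prop:leak} to $\partial_t^\ell g\in\Sigma_N^{m-1}$. On $\A$ we have $f=0$ and $\omega_\alpha\ge1$, so $\|\partial_t^\ell g\|_{L^2(\A)}\lesssim1$. Put $e=F-\partial_t^\ell g$. On $Z_1$ the weight is $|z|^\alpha$, and H\"older's inequality gives
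\[
\|e\|_{L^2(Z_1\setminus Z_\tau)}\lesssim\tau^{-\nu}\mathsf e\quad(0<\tau<1),\qquad h^{-n/2}\|e\one_{Z_h}\|_{L^1_zL^2_t}\lesssim h^{-\nu}\mathsf e .
\]
Here we used $p\ge2$, together with $\nu>0$ in the first estimate and $\alpha<n(1-1/p)$ in the second. With $e_0=e\one_{Z_\rho\setminus Z_h}$, $e_1=e\one_{Z_h}$ and $e_2=0$, we obtain
\[
\theta^\nu h^{n/2}\lesssim\theta^\nu h^{-\nu}\mathsf e+\rho^{-\nu}\mathsf e+h^{\varepsilon L-2d-DC_0}.
\]
We fix $L$ such that $\varepsilon L>2d+DC_0+\nu+n/2$. For small $h$, the last term is then absorbed by the left side. Since $\theta^\nu h^{-\nu}=\rho^{-\nu}$, the claim follows. By \eqref{eq:norm}, the error relative to the norm of $f$ is at least a multiple of $h^s\asymp N^{-s/(D-\varepsilon(D-1))}$. As $\varepsilon$ was arbitrary, this proves $(i)$.

$(ii)$ Evaluating the Gaussian integral gives
\[
F=e^{\ii t/h}\Big(\frac{\pi\theta}{\theta+\ii}\Big)^{n/2}\exp\Big(-\frac{|z|^2}{4(1+\theta^2)}\Big(\frac1{\rho^2}-\frac{\ii}{h\rho}\Big)\Big),
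\]
so $|\partial^\gamma F|\lesssim\theta^{n/2}h^{-|\gamma|}$. Let $f$ be $(h/\ii)^\ell F$ times a fixed cutoff that equals $1$ on $\U$. Then $\|f\|_{W^{\ell+s,p}}\lesssim\theta^{n/2}h^{-s}$. We take $\delta=h$, $e_1=e_2=0$, and define $h$ by $N=c\rho^nh^{-d}$. As in $(i)$, Proposition~\ref{prop:leak} and \eqref{eq:lhs} show that, for large $L$, every $g\in\Sigma_N^k$ has error at least a multiple of $h^{n/2}$. The relative error is at least a multiple of $\rho^{n/2}h^s$, and we let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part $(i)$ is Theorem~\ref{thm:upper}. For part $(ii)$, we take the constant weight if $q\le p/2$. If $q>p/2$, we take $\omega_\alpha$ with $\alpha$ slightly below $n(q-1)/p$. Then $\omega_\alpha^p\in A_q$ by Lemma~\ref{lem:segment}, and Theorem~\ref{thm:lower}$(i)$ applies with $\nu$ arbitrarily close to $n(q/p-1/2)$.
\end{proof}

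\begin{remark}[The Exponent for a Fixed Weight]
Let $\alpha$ and $D$ be as in Theorem~\ref{thm:lower}$(i)$. As $q$ decreases to $1+\alpha p/n$, the number $D_q$ decreases to $D$. Theorems~\ref{thm:upper} and~\ref{thm:lower} therefore give $\E_N(\omega_\alpha)=N^{-s/D+o(1)}$ for $1\le s\le mD$.
\end{remark}

\subsection{Approximation of a Point Source}

In this final part we have $p=2$, $\ell=1$, $m=k$, and $\omega=|\cdot|^\alpha$. We put $D:=n+\alpha/k$ and note that $\alpha>0$ and $0<\sigma<1$.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
\emph{Upper bound.} Let $f=\chi\Gamma$, where $\chi\in C_c^\infty(B_1)$ equals $1$ on $B_{1/2}$. Since $-\Delta f-\delta_0$ is a test function, $f$ satisfies the assumption of Lemma~\ref{lem:ridge}$(iii)$. Moreover, the functions $\lambda^{2-d}f_{i,\lambda}(\cdot/\lambda)$ form a bounded subset of the Schwartz space. Hence
\begin{equation}\label{eq:bands}
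\|f_{i,\lambda}\|_{W^{j,2}(\omega;\R^d)}\lesssim\lambda^{j-1-\sigma},\qquad j=1,2 .
\end{equation}
Choose dyadic $\Lambda\asymp N^{1/D}$ and $\lambda_0\asymp N^\varepsilon$. By \eqref{eq:bands}, the bands $\lambda>\Lambda$ contribute $O(\Lambda^{-\sigma})$. Since $\sigma/D<1\le k$, Lemma~\ref{lem:low} approximates $f_{\le\lambda_0}$ to the same order if $\varepsilon$ is small.

For $\lambda_0<\lambda\le\Lambda$ we use Lemma~\ref{lem:ridge} and write each $F_j$ on $[-C_*,C_*]$ by Taylor's formula. In the remainder we keep only the integral over $I=[-\lambda_0/\lambda,\lambda_0/\lambda]$. By parts $(i)$ and $(iii)$ of that lemma, these steps cause a total error $O(N^{-J})$, and $\|F_j^{(k+1)}\|_{L^1}\lesssim\lambda^{k-1}$. We apply Lemma~\ref{lem:spline} on $I$, independently for each $j$, with $M=\lceil\Lambda^{\alpha/k}\rceil$. The total width is $O(\Lambda^nM)=O(N)$.

The error of one ridge function and its gradient are centered and are $O(\lambda_0^{k-1}M^{-k})$. They vanish outside a slab that meets $B_1$ in a set of measure $O(\lambda_0/\lambda)$. By independence, the error $R_{i,\lambda}$ in one band satisfies
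\[
\mathbb E\|R_{i,\lambda}\|_{H^1(B_1)}^2\lesssim\lambda_0^{2k}\lambda^{n-1}M^{-2k}\le\lambda_0^{2k}\Lambda^{d-2-2\alpha}=\lambda_0^{2k}\Lambda^{-2\sigma}.
\]
The weight is bounded on $B_1$ and there are $O(\log N)$ bands. The total error is therefore $O(N^{k\varepsilon-\sigma/D}\log N)$.

\emph{Lower bound.} Let $F=\partial_t\Gamma$. Then $\|F\|_*<\infty$ and $\hat F=\ii\xi/(\xi^2+|\eta|^2)$. Splitting off the low frequencies writes $F$ as the sum of an integrable function and a function with integrable Fourier transform. Thus $S_v$ acts on $F$ through its symbol. Fix $0<\varepsilon<1$, and put $\rho=h^\varepsilon$ and $\delta=h\theta^{\alpha/k}$. Both $\theta$ and $\delta/h$ tend to $0$ with $h$. We write
\[
z=\rho z_*,\qquad t=\langle v,z\rangle+ht_*,
\]
and substitute $\xi=\tau/h$ and $\eta=-\xi(v+\theta y)$ in the inversion formula. For $2<|z_*|<3$ this gives
\[
S_vF(t,z)=\frac{\ii\rho^{-n}}{(2\pi)^d}\int_\R\frac{|\tau|^n}\tau(e^{\ii\tau}-1)^L(e^{\ii\tau\delta/h}-1)^ke^{\ii\tau t_*}\int_{\R^n}\frac{\varphi(y)e^{-\ii\tau\langle y,z_*\rangle}}{1+|v+\theta y|^2}\dd y\dd\tau .
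\]
The inner integral is $O(\langle\tau\rangle^{-J})$, uniformly in $v$, $z_*$ and $\theta$. By dominated convergence, $(2\pi)^d(1+|v|^2)\rho^n(h/\delta)^kS_vF$ tends uniformly in $(v,t_*,z_*)$ to
\[
\Psi(t_*,z_*)=\ii\int_\R\frac{|\tau|^n}\tau(e^{\ii\tau}-1)^L(\ii\tau)^k\hat\varphi(\tau z_*)e^{\ii\tau t_*}\dd\tau
\]
as $h\to0$. The function $\Psi$ is continuous. It is not identically zero, since $\Psi(\cdot,z_*)$ is the inverse Fourier transform of a nonzero integrable function. Choose a ball $\mathcal O\subset\R\times\{2<|z_*|<3\}$ on which $|\Psi|$ is bounded below, and let
\[
\G=\{(v,t,z):v\in V,\ (t_*,z_*)\in\mathcal O\}.
\]
For small $h$ we have $\G\subset V\times\Omega$, and Proposition~\ref{prop:leak} applies with
\[
|\G|\asymp h\rho^n,\qquad A\asymp\rho^{-n}\theta^\alpha,\qquad A|\G|^{1/2}\theta^{-n/2}\asymp\theta^\alpha h^{1-d/2}.
\]
Condition \eqref{eq:width} holds for $N\le c\,\theta^{-D}=c\,h^{-(1-\varepsilon)D}$, and we define $h$ by equality.

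Let $g\in\Sigma_N^k$ have error $\mathsf e:=\|\Gamma-g\|_{H^1(\omega;\U)}\le1$, and put $e=F-\partial_tg$. Then $\|\partial_tg\|_{L^2(\A)}\lesssim1$. Since $0<\alpha<d/2$,
\[
\|e\|_{L^2(Z_1\setminus B_\tau)}\le\tau^{-\alpha}\mathsf e\quad(\tau>0),\qquad h^{-d/2}\|e\|_{L^1(B_h)}\lesssim h^{-\alpha}\mathsf e .
\]
We apply the proposition to $\partial_tg$ with $e_0=e\one_{Z_\rho\setminus B_h}$, $e_1=0$ and $e_2=e\one_{B_h}$, and obtain
\[
\theta^\alpha h^{1-d/2}\lesssim\theta^\alpha h^{-\alpha}\mathsf e+\rho^{-\alpha}\mathsf e+h^{\varepsilon L-2d-DC_0}.
\]
If $L$ was fixed with $\varepsilon L>2d+DC_0+1$, the last term is absorbed for small $h$. We conclude that
\[
\mathsf e\gtrsim h^{\sigma}\asymp N^{-\sigma/((1-\varepsilon)D)} .
\]
Letting $\varepsilon\to0$ in both bounds completes the proof.
\end{proof}

\begin{remark}[Comparison with a Uniform Mesh]\label{rem:mesh}
By \eqref{eq:bands}, we have $\|f-f_{\le\Lambda}\|_{H^1(\omega;\R^d)}\lesssim\Lambda^{-\sigma}$ and $\|f_{\le\Lambda}\|_{W^{2,2}(\omega;\R^d)}\lesssim\Lambda^{1-\sigma}$. Applying \eqref{eq:fem} to $f_{\le\Lambda}$ with $\Lambda\asymp N^{1/d}$ shows that linear elements on a quasi-uniform mesh approximate $\Gamma$ with error $O(N^{-\sigma/d})$. The exponent in Theorem~\ref{thm:point} is smaller than $\sigma/d$ exactly when $\alpha>k$.
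\end{remark}

\begin{thebibliography}{99}

\bibitem[Abdeljawad and Dittrich(2024)]{AD}
A.~Abdeljawad and T.~Dittrich. Weighted Sobolev approximation rates for neural networks on unbounded domains. arXiv:2411.04108, 2024.

\bibitem[Agnelli et~al.(2014)]{AGM}
J.~P. Agnelli, E.~M. Garau, and P.~Morin. A posteriori error estimates for elliptic problems with Dirac measure terms in weighted spaces. \emph{ESAIM Math. Model. Numer. Anal.}, 48, 2014.

\bibitem[Borwein and Erd\'elyi(2006)]{BE}
P.~Borwein and T.~Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.}, 134, 2006.

\bibitem[Cand\`es(1999)]{Candes}
E.~J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.}, 6, 1999.

\bibitem[Chui et~al.(1994)]{CLM}
C.~K. Chui, X.~Li, and H.~N. Mhaskar. Neural networks for localized approximation. \emph{Math. Comp.}, 63, 1994.

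\bibitem[D'Angelo(2012)]{DAngelo}
C.~D'Angelo. Finite element approximation of elliptic problems with Dirac measure terms in weighted spaces: applications to one- and three-dimensional coupled problems. \emph{SIAM J. Numer. Anal.}, 50, 2012.

\bibitem[Grafakos(2014)]{Grafakos}
L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.

\bibitem[Li et~al.(2026)]{LLS}
W.~Li, F.~Liu, and L.~Shi. Shallow ReLU$^s$ networks in $L^p$-type and Sobolev spaces: approximation and path-norm controlled generalization. arXiv:2605.18468, 2026.

\bibitem[Makovoz(1996)]{Makovoz}
Y.~Makovoz. Random approximants and neural networks. \emph{J. Approx. Theory}, 85, 1996.

\bibitem[Mao et~al.(2024)]{MSX}
T.~Mao, J.~W. Siegel, and J.~Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996, 2024.

\bibitem[Marcati et~al.(2020)]{MOPS}
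C.~Marcati, J.~A.~A. Opschoor, P.~C. Petersen, and C.~Schwab. Exponential ReLU neural network approximation rates for point and edge singularities. arXiv:2010.12217, 2020.

\bibitem[Nochetto et~al.(2016)]{NOS}
R.~H. Nochetto, E.~Ot\'arola, and A.~J. Salgado. Piecewise polynomial interpolation in Muckenhoupt weighted Sobolev spaces and applications. \emph{Numer. Math.}, 132, 2016.

\bibitem[Petrushev(1998)]{Petrushev}
P.~P. Petrushev. Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.}, 30, 1998.

\bibitem[Rubio de Francia(1985)]{RdF}
J.~L. Rubio de Francia. A Littlewood--Paley inequality for arbitrary intervals. \emph{Rev. Mat. Iberoamericana}, 1, 1985.

\bibitem[Siegel and Xu(2024)]{SiegelXu}
J.~W. Siegel and J.~Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. \emph{Found. Comput. Math.}, 24, 2024.

\bibitem[Wang and Qu(2019)]{WangQu}
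M.-X. Wang and Y.~Qu. Approximation capabilities of neural networks on unbounded domains. arXiv:1910.09293, 2019.

\bibitem[Wang(2026)]{Wang}
Y.~Wang. Sharp approximation rates for shallow ReLU neural networks on critical Besov classes. arXiv:2609.06418, 2026.

\end{thebibliography}

\end{document}
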